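# Recognizing Valid Adjustment Sets for Direct Effects in Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series cause which, but not at what lags. In a stationary linear model, a direct effect can be estimated by regression with any set that satisfies the single-door criterion in every compatible full-time graph. Stationarity also forces many edges to share a coefficient, and we ask whether these ties create further valid adjustment sets. They do. We construct an acyclic summary graph and a set that leaves a non-direct path active, yet returns the exact direct effect in every compatible model. We then determine the difficulty of recognizing valid sets. For graphs with no cycles other than self-loops, the problem is equivalent to symbolic determinant identity testing. In general it is coNP-complete. Finally, the additional sets never make a new effect identifiable by adjustment.

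## 1 Introduction

In a linear structural causal model (SCM) without hidden variables, the direct effect along an edge is a regression coefficient, provided that the covariates are well chosen. For a known acyclic graph with unrelated coefficients, the correct choices are exactly those given by the single-door criterion (Pearl 1998; Spirtes et al. 1998; see Boege et al. 2024, Theorem 3.4).

For time series, one often knows only a summary causal graph (SCG). Ferreira and Assaad (2024) characterize the SCGs for which some finite set satisfies the single-door criterion in all compatible full-time graphs. They give two such sets and ask for a criterion describing every adjustment set. For total effects, existence has also been settled (Assaad et al. 2024; Yvernes, Devijver, and Gaussier 2025), and Belciug, Ferreira, and Assaad (2025) give a sound criterion covering many sets.

Ferreira and Assaad take the single-door condition to be necessary as well as sufficient. But the usual proof of necessity varies each coefficient separately, which stationarity forbids. This raises a question that appears not to have been asked: *can an SCG, together with stationarity, guarantee that the biases carried by active paths cancel?*

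The closest earlier result is due to Boege et al. (2024), who exhibit finite Gaussian models with tied parameters that contain no faithful distribution. Their ties may be placed freely. Ours arise only from time translation, and the cancellation must survive every choice of lags. In the opposite direction, Reiter et al. (2024) show that d-separation in an acyclic SCG generically captures all conditional independences between *entire* series. González-Pérez (2025) studies faithfulness for individual instants, and Freni, Henckel, and Weichwald (2026) study the verification of identification formulas.

We answer the question affirmatively and show that the cancellations can express arbitrary determinant identities. We also show that cycles make the recognition of valid sets coNP-complete. Unless P = NP, the criterion requested by Ferreira and Assaad therefore cannot be checkable in polynomial time, and this remains true under their graphical notion of validity.

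Section 2 states the problem. Section 3 treats acyclic SCGs, Section 4 treats SCGs with cycles, and Section 5 concludes. Three lemmas are proved in the appendix.

## 2 Problem Setup

**Definition 1 (Linear dynamic SCM).** Given a finite set of series and a maximal lag $\gamma_{max}\ge1$, a *linear dynamic SCM* consists of equations
$$V_t=\sum_{U}\sum_{\ell=0}^{\gamma_{max}}\alpha_{U_{t-\ell},V_t}\,U_{t-\ell}+\xi_{V_t},\qquad t\in\mathbb Z .$$
Its *full-time causal graph* (FTCG) has an edge $U_{t-\ell}\to V_t$ for each nonzero coefficient. Its SCG has an edge $U\to V$ if this happens for some $\ell$. The model and its FTCG are *compatible* with that SCG.

**Assumption 1 (No hidden confounding).** The noises are independent and centered, with finite positive variances.

**Assumption 2 (Stationarity).** The coefficients and the noise variances $\omega_V$ do not depend on $t$. The model is stable, and the process is its stationary solution.

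**Assumption 3 (Acyclicity).** The FTCG is acyclic.

Only second moments matter below, so we compute as if the noises were Gaussian.

**Definition 2 (Valid and single-door sets).** Let $X\to Y$ be an edge of an SCG $\mathcal G_s$ with $X\ne Y$, let $0\le\gamma\le\gamma_{max}$, and write $\alpha=\alpha_{X_{t-\gamma},Y_t}$. Let $\mathcal Z$ be a finite set of FTCG vertices other than $X_{t-\gamma}$ and $Y_t$.

- $\mathcal Z$ is *valid* if, in every compatible model, $\alpha$ is the coefficient of $X_{t-\gamma}$ in the population regression of $Y_t$ on $X_{t-\gamma}$ and $\mathcal Z$.
- $\mathcal Z$ is a *single-door set* if, in every compatible FTCG, it contains no descendant of $Y_t$ and blocks every non-direct path, that is, every path from $X_{t-\gamma}$ to $Y_t$ other than $X_{t-\gamma}\to Y_t$.

Single-door sets are valid. The bias of an arbitrary set is
$$\operatorname{Cov}(X_{t-\gamma},\,Y_t-\alpha X_{t-\gamma}\mid\mathcal Z)\,/\operatorname{Var}(X_{t-\gamma}\mid\mathcal Z).\tag{1}$$
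A valid set is also unbiased in models whose SCG is a subgraph of $\mathcal G_s$: perturb the lag-one coefficients and use continuity. We write VALID for the problem of deciding validity, with lags and time offsets given in unary.

For a vertex $v$, let $m_v$ have entry $1$ at $v$, entry $-\alpha_{u,v}$ at each parent $u$, and zeros elsewhere. We call $m_vm_v^\top/\omega_v$ the *term* of $v$. The following facts are standard.

**Lemma 1.** (a) Let $\mathcal R$ be finite, and let $\mathcal W$ be a finite set of non-descendants of $\mathcal R$ containing $Par(\mathcal R)\setminus\mathcal R$. Given $\mathcal W$, the vertices of $\mathcal R$ obey their structural equations with $\mathcal W$ held constant. If $K$ is the sum of their terms and $\mathcal F\subseteq\mathcal R$, then the covariance of $\mathcal F$ given $\mathcal W\cup(\mathcal R\setminus\mathcal F)$ is $(K_{\mathcal F\mathcal F})^{-1}$.

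(b) If a positive definite matrix has nonpositive off-diagonal entries, its inverse is positive at any two indices connected through nonzero entries.

*Proof.* For (a), $\mathcal W$ is independent of the noises of $\mathcal R$, so the conditional density is the product of the structural densities. For (b), write the matrix as $c(I-N)$ with $c$ large. Then $N$ is nonnegative with spectral radius below one, and the inverse is $c^{-1}\sum_rN^r$. ∎

## 3 Valid Adjustment Sets in Acyclic SCGs

**Theorem 1.** For every $\gamma_{max}\ge1$, there are an acyclic SCG and a valid set for $\alpha_{X_t,Y_t}$ that leaves a non-direct path active in a compatible FTCG.

*Symbolic determinant identity testing* (SDIT) asks whether a square matrix of affine forms with integer coefficients has identically zero determinant. It has a randomized polynomial-time algorithm (Schwartz 1980). A deterministic one would imply circuit lower bounds (Kabanets and Impagliazzo 2004).

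**Theorem 2.** For every fixed $\gamma_{max}\ge1$, VALID on SCGs with no cycles other than self-loops is equivalent to SDIT under polynomial-time many-one reductions. Hardness holds even without self-loops.

Both proofs use the choice of conditioning set to perform arithmetic. We first work in an FTCG with long, known lags, and then pass to an SCG.

**Definition 3 (Circuit).** A *circuit* is an FTCG with the following series.

- A *source* $U$, which has no parents.
- A *hub* $V^1,V^2,V^3,A,B$. The parents of $V^i_t$ are $U_{t+1-i}$ and $U_{t-3i}$. Those of $A_t$ are $V^1_t,V^2_t$, and those of $B_t$ are $V^2_t,V^3_t$.
- Finitely many *switches*. A switch $W_t$ has the parent $U_t$ and possibly a second parent $U_{t-\ell}$, where $\ell$ is a positive multiple of $10$.
- *Wires* $C^0,\dots,C^J$. The parents of $C^j_t$ are $U_t$ and $U_{t-k_j}$. Here $k_j=10^jk_0$, and $k_0$ exceeds twice every hub or switch lag.

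The parameters are treated as indeterminates, so "nonzero" means nonzero as a rational function. Let $K$ be the sum of all terms. We identify the vertex $U_s$ with its time $s$.

**Definition 4 (Networks and fractions).** A *network* is a finite set $\mathcal F$ of non-wire vertices. It has *level* $j$ if any two of its times differ by less than $k_j/2$. Put $\Gamma^{\mathcal F}=(K_{\mathcal F\mathcal F})^{-1}$.

For distinct source vertices $s,t\in\mathcal F$, the *coupling* $c^{\mathcal F}_{st}$ is minus the off-diagonal entry of the Schur complement of $K_{\mathcal F\mathcal F}$ on $\{s,t\}$. It vanishes exactly when $\Gamma^{\mathcal F}_{st}$ does.

A *fraction* of level $j$ is a quotient $\Gamma^{\mathcal F}_{st}/\Gamma^{\mathcal F'}_{s't'}$ of nonzero entries indexed by source vertices, where both networks have level $j$. Diagonal entries are allowed. Its *defect* is $(t-s)-(t'-s')$.

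A network is the set of vertices left unadjusted, and $\Gamma^{\mathcal F}$ is their conditional covariance. The constant $1$ is a fraction, and so is the reciprocal of a fraction. We take $J$ to be the highest level used.

**Lemma 2 (Arithmetic).**

(a) The product of two fractions of level $j$ is a fraction of level $j+2$, and the defects add.

(b) A quotient $c^{\mathcal F}_{st}/c^{\mathcal F'}_{s't'}$ of nonzero couplings of level $j$ is a fraction of level $j+4$ and defect $(t-s)-(t'-s')$.

(c) If $\rho$ is a fraction of level $j$ and defect zero, there are networks $\mathcal F,\mathcal F'$ of level $j+3$ and source vertices $x<y$ with
$$c^{\mathcal F}_{xy}=(1+\rho)\,c^{\mathcal F'}_{xy},\qquad c^{\mathcal F'}_{xy}\ne0 .$$
Setting the coefficients of one particular wire vertex to zero, at that instant only, changes $c^{\mathcal F}_{xy}$ into $c^{\mathcal F'}_{xy}$.

These operations involve no subtraction. The hub supplies it.

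**Lemma 3 (Sign).** The constant $-1$ is a fraction of defect zero and bounded level.

*Proof.* Take $i,j\in\{1,2,3\}$ and a set $\mathcal S$ of hub vertices at time $0$. Form the network consisting of $U_{1-i}$, $U_{-3j}$ and the hub vertices at time $0$ outside $\mathcal S$. Let $c^{\mathcal S}_{ij}$ be the coupling of its two source vertices.

The nine distances $3j-i+1$ are distinct and below $10$. So the two source vertices share no child except $V^i_0$ when $i=j$, and only the five hub terms at time $0$ affect the coupling.

Let $\mu_l$ be the contribution of the source to $V^l_0$. Integrating out the hub vertices outside $\mathcal S$ leaves the likelihood of $\mathcal S$ given $\mu$. Write its quadratic part as $\exp(-\mu^\top Q^{\mathcal S}\mu/2)$. Then
$$c^{\mathcal S}_{ij}=-\beta_i\beta'_j\,Q^{\mathcal S}_{ij},\qquad \beta_i=\alpha_{U_{1-i},V^i_0},\quad \beta'_j=\alpha_{U_{-3j},V^j_0}.$$

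Write $A=a_1V^1+a_2V^2+\xi_A$ and $B=b_2V^2+b_3V^3+\xi_B$. Given $\mu$, let $n_A,n_B$ be their variances. Their covariance is $\kappa=a_2b_2\omega_{V^2}$. With $\Delta=n_An_B-\kappa^2$,
$$Q^{AB}_{13}=-\frac{\kappa a_1b_3}{\Delta},\qquad Q^{A}_{11}=\frac{a_1^2}{n_A},\qquad Q^{V^2}_{22}=\frac1{\omega_{V^2}},$$
$$Q^{AB}_{11}=\frac{a_1^2n_B}{\Delta},\qquad Q^{A}_{12}=\frac{a_1a_2}{n_A},\qquad Q^{B}_{23}=\frac{b_2b_3}{n_B}.$$
The second row has product $a_1^3a_2b_2b_3/(n_A\Delta)$, and the first has the opposite product. Each row has first indices $1,1,2$ and second indices $1,2,3$ in some order. Hence the factors $\beta_i,\beta'_j$ and the time displacements cancel in
$$\frac{c^{AB}_{13}\,c^{A}_{11}\,c^{V^2}_{22}}{c^{AB}_{11}\,c^{A}_{12}\,c^{B}_{23}}=-1 .$$
Apply Lemma 2(a) and (b). ∎

**Lemma 4 (Forgetting the lags).** From a circuit, a network $\mathcal F$, source vertices $x<y$ in $\mathcal F$, and $\gamma_{max}\ge1$, one can construct in polynomial time an acyclic SCG and a set $\mathcal Z$ that is valid for $\alpha_{X_0,Y_0}$ if and only if $c^{\mathcal F}_{xy}=0$.

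If the coupling is nonzero after the coefficients of one wire vertex are set to zero, then $\mathcal Z$ leaves a non-direct path active in the compatible FTCG having all lags.

**Lemma 5 (Determinants).** From an instance of SDIT, one can construct in polynomial time:

- a circuit;
- fractions of level $0$ and defect zero that are all positive at some common parameter value;
- a formula $\Phi$ of logarithmic depth in these fractions and $1$, with binary gates $+,-,\times$, such that $\Phi=0$ if and only if the determinant is zero.

*Proof of Theorem 1.* Apply Lemma 2(c) to $\rho=-1$. The resulting coupling is zero, and it becomes nonzero when one wire vertex is disabled. Apply Lemma 4. ∎

An *algebraic branching program* (ABP) is an acyclic graph whose edges are labeled by variables or integers. It computes the sum, over source-to-sink paths, of the products of the labels. The determinant has an efficiently constructible ABP of polynomial size (Mahajan and Vinay 1997), and every ABP converts efficiently into a symbolic determinant (Valiant 1979). Substituting ABPs for the labels of an ABP gives an ABP.

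*Proof of Theorem 2.* For hardness, take $\Phi$ from Lemma 5. Represent each gate as a difference $P-N$ of subtraction-free formulas. A leaf $\rho$ becomes $(\rho+1)-1$, sums and differences are immediate, and a product becomes $(PP'+NN')-(PN'+NP')$. This gives $\Phi=\Phi_+-\Phi_-$, where both formulas have logarithmic depth.

Every gate of $\Phi_\pm$ is positive at some parameter value, hence nonzero. By Lemma 2 and the identity $\rho+\sigma=\sigma(1+\rho/\sigma)$, every gate is a fraction of defect zero. Each gate raises the level by a constant. The final level is thus logarithmic, and all lags and networks have polynomial size.

Apply Lemma 2(c) to $\rho=-\Phi_+/\Phi_-$, which is a fraction by Lemma 3. The coupling vanishes if and only if $\Phi=0$, and Lemma 4 completes the reduction.

For the converse, fix an order of the series. Allow every edge of $\mathcal G_s$ at every positive lag, and at lag zero if it follows the order. Stack a sufficiently long window of the process into a first-order autoregression with transition matrix $T$ and innovation covariance $\Omega$. Their entries have ABPs of polynomial size, since the matrix of instantaneous coefficients is nilpotent. The covariance of the window solves
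$$\Sigma=T\Sigma T^\top+\Omega,$$
a linear system whose determinant $\det(I-T\otimes T)$ is nonzero by stability.

The bias (1) vanishes exactly when the cross-covariance matrix of $(X_{t-\gamma},\mathcal Z)$ and $(Y_t-\alpha X_{t-\gamma},\mathcal Z)$ is singular. Apply Cramer's rule, clear the common denominator, and use the facts about ABPs. This expresses singularity as the vanishing of one symbolic determinant. The stable parameters form a nonempty open set, so $\mathcal Z$ is unbiased in all these models exactly when that determinant is identically zero. If the only cycles are self-loops, one topological order covers every compatible model. ∎

In particular, validity in such SCGs can be tested in randomized polynomial time. Any complete criterion checkable in deterministic polynomial time would derandomize SDIT.

## 4 Adjustment Sets in SCGs with Cycles

Cycles add a different difficulty. Instantaneous edges have unknown orientations, and stationarity requires the same orientations at all times.

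**Theorem 3.** For every fixed $\gamma_{max}\ge1$, VALID is coNP-complete. Recognizing single-door sets is also coNP-hard. Both hardness results hold when $Y$ has no children.

*Proof.* Invalidity is certified by an order of the series and a small integer point at which the determinant of the preceding proof is nonzero. So VALID is in coNP.

For hardness, take a CNF formula with $m$ clauses. We may assume that no clause contains complementary literals. By inserting unit clauses on fresh variables, we may also assume that consecutive clauses share no variable. The SCG has edges
$$U\to E\to R\to X\to Y,\qquad R\to R,\qquad U\to Y,$$
and, for each literal $\lambda$ with negation $\bar\lambda$, edges $U\to S^\lambda\to L^\lambda\to L^{\bar\lambda}$.

Put $p=\gamma_{max}$, $\tau_j=3pj$ and $t=\tau_m$. Let $\mathcal F_1=\{E_0,R_0,\dots,R_t,X_t\}$. Let $\mathcal F_2$ consist of $U_{\tau_0},\dots,U_{\tau_m}$ and, for each literal $\lambda$ of clause $j$, the vertices
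$$S^\lambda_{\tau_j-2p},\quad L^\lambda_{\tau_j-p},\quad L^\lambda_{\tau_j},\quad S^\lambda_{\tau_j}.$$
Put $\mathcal F=\mathcal F_1\cup\mathcal F_2$. Let $\mathcal Z$ contain all remaining vertices at times $-p,\dots,t$, except those of $Y$. The target is $\alpha_{X_t,Y_t}$.

Let $K$ be the sum of the terms at times $0,\dots,t$ outside the series $Y$. Call two vertices *linked* if they occur together in one of these terms. By Lemma 1, the numerator of (1) is $\alpha_{U_t,Y_t}\,(K_{\mathcal F\mathcal F}^{-1})_{X_t,U_t}$.

Suppose that, in some compatible FTCG, links within $\mathcal F$ connect $X_t$ to $U_t$. The only possible link between $\mathcal F_1$ and $\mathcal F_2$ joins $E_0$ and $U_0$. So $U_0$ is connected to $U_t$ within $\mathcal F_2$. All times in $\mathcal F_2$ are multiples of $p$, and links span at most $p$. Thus, for each $j$, some link in $\mathcal F_2$ joins times $\tau_j-p$ and $\tau_j$.

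Its earlier endpoint is $L^\lambda_{\tau_j-p}$ for a literal $\lambda$ of clause $j$, and it must come from the term of $L^{\bar\lambda}_{\tau_j}$. Both $L^{\bar\lambda}_{\tau_j}$ and $S^{\bar\lambda}_{\tau_j}$ lie in $\mathcal Z$. The later endpoint is therefore $L^\lambda_{\tau_j}$, and the edge $L^\lambda\to L^{\bar\lambda}$ is present at lag zero. By stationarity and acyclicity, this cannot hold for both a literal and its negation. Hence the formula is satisfiable.

For an unsatisfiable formula there is consequently no such connection, and $\mathcal Z$ is valid. It is also a single-door set. Indeed, an active non-direct path would give such a connection by moralization (Lauritzen et al. 1990).

Conversely, take a satisfying assignment, and choose unit noise variances and the following coefficients.

- For each true literal $\lambda$, the edges $U\to S^\lambda\to L^\lambda$ have coefficient $1$ at lags $0$ and $p$.
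- For each true literal $\lambda$, the edge $L^\lambda\to L^{\bar\lambda}$ has coefficient $1$ at lag $0$ and $-1$ at lag $p$.
- The edges $U\to E\to R\to X$ and $U\to Y$ have coefficient $1$ at lag $0$, and $R\to R$ has coefficient $1/2$ at lag $1$.

All other coefficients are zero. This model is acyclic and stable.

Every edge inside $\mathcal F$ has a positive coefficient. Since consecutive clauses share no variable, the only pairs in $\mathcal F$ with a common child are the pairs $L^\lambda_{\tau_j-p},L^\lambda_{\tau_j}$, whose coefficients have opposite signs. So $K_{\mathcal F\mathcal F}$ has nonpositive off-diagonal entries.

Start with $X_t\leftarrow R_t\leftarrow\dots\leftarrow R_0\leftarrow E_0\leftarrow U_0$, and cross each clause $j$ through a true literal:
$$U_{\tau_{j-1}}\to S^\lambda_{\tau_j-2p}\to L^\lambda_{\tau_j-p}\to L^{\bar\lambda}_{\tau_j}\leftarrow L^\lambda_{\tau_j}\leftarrow S^\lambda_{\tau_j}\leftarrow U_{\tau_j}.$$
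Ending with $U_t\to Y_t$ gives an active non-direct path. It also connects $X_t$ to $U_t$ in $K_{\mathcal F\mathcal F}$, so the bias is positive by Lemma 1(b). Thus $\mathcal Z$ is neither valid nor a single-door set. ∎

Although stationarity enlarges the family of valid sets, it does not change whether that family is empty. Consider the first adjustment set of Ferreira and Assaad (2024),
$$\mathcal Z^*=\big(\{V_s: t-\gamma_{max}\le s<t\}\cup\{V_t:V\notin Desc(Y,\mathcal G_s)\}\big)\setminus\{X_{t-\gamma}\},$$
where $Y$ counts as its own descendant.

**Proposition 1.** If any set is valid, then $\mathcal Z^*$ is a single-door set.

*Proof.* The first step follows Ferreira and Assaad. Let $\mathcal D=\{V_t:V\in Desc(Y,\mathcal G_s)\}$. No descendant of $\mathcal D$ lies in $\mathcal Z^*$. Suppose that $\mathcal Z^*$ leaves a non-direct path active. This path never goes beyond time $t$, since it would have a blocking collider there. Its last interior vertex outside $\mathcal D$, if there were one, would be a parent of its successor and would lie in $\mathcal Z^*$. So the path has its interior in $\mathcal D$ and has no collider. Call any non-direct path with these two properties *bad*.

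Let $\mathcal Z$ be valid. We test it on models with unit noise variances in which every vertex has at most one parent, with coefficient $1/2$. Their FTCGs are forests, and Lemma 1(b) applies to the precision matrix of any finite subtree and its principal submatrices. Hence vertices joined by a path avoiding $\mathcal Z$ have positive conditional covariance.

Given a bad path, keep only its edges and their translates. This is such a model, and $\alpha=0$ in it. So $\mathcal Z$ meets the interior of every bad path.

In particular, $\mathcal G_s$ has a directed path from $Y$ to some $W$ with $W_t\in\mathcal Z$. If $\gamma=0$, we may choose it to avoid $X$. Otherwise its segment from $Y$ to $X$, placed at time $t$, is bad, and we stop where $\mathcal Z$ meets that segment.

Now keep only this directed path at lag zero and $X\to Y$ at lag $\gamma$. The descendants of $Y_t$ in $\mathcal Z$ form a noisy measurement of $Y_t$ with some precision $\nu>0$. The regression coefficient is then $1/(2(1+\nu))$, whereas $\alpha=1/2$. This contradicts validity. ∎

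## 5 Conclusion

Under stationarity, the single-door criterion is not necessary for valid adjustment, even when the lags are unknown and the SCG is acyclic. It still determines whether a valid set exists. Recognizing all valid sets is equivalent to SDIT when the only cycles are self-loops, and is coNP-complete in general.

The graphs in Theorem 1 are explicit but very large, and we do not know the smallest example. The cancellations use linearity and constant noise variances. It also remains open whether Theorem 1 holds when every series has a self-loop.

## A Technical Appendix

### Proof of Lemma 2

Stationarity enters in two ways. First, translating a network in time does not change $\Gamma^{\mathcal F}$. Second, $U_s$ has the same entry $-\varepsilon_j\neq0$ in $K$ with $U_{s-k_j}$ as with $U_{s+k_j}$. All other entries between non-wire vertices at least $k_0/2$ apart are zero.

(a) Write the fractions as $\Gamma^1_{s_1t_1}/\Gamma^2_{s_2t_2}$ and $\Gamma^3_{s_3t_3}/\Gamma^4_{s_4t_4}$, and put $k=k_j$. Translate the four networks so that
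$$t_1=-k,\qquad t_2=k,\qquad s_3=10k,\qquad s_4=-10k,$$
and take their union with $U_0$.

Distances between different networks lie in $(k,3k)$, $(8k,10k)$, $(10k,12k)$ or $(19k,21k)$. These intervals contain no wire length. Likewise, $U_0$ has nonzero entries only with the four displayed vertices. Block inversion gives
$$\Gamma_{s_1t_3}=\varepsilon_j\varepsilon_{j+1}\,\theta\,\Gamma^1_{s_1t_1}\Gamma^3_{s_3t_3},$$
where
$$\theta^{-1}=K_{00}-\varepsilon_j^2\big(\Gamma^1_{t_1t_1}+\Gamma^2_{t_2t_2}\big)-\varepsilon_{j+1}^2\big(\Gamma^3_{s_3s_3}+\Gamma^4_{s_4s_4}\big).$$

Form a second union by exchanging the roles of networks 1 and 2, and of networks 3 and 4. It has the same $\theta$, so the quotient of the two resulting entries is the required product. In each union, the displacement is the sum of the two original displacements plus $11k$, so the defects add. Both unions span less than $21k<k_{j+2}/2$.

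(b) Write the Schur complement on $\{s,t\}$ as $\begin{pmatrix}u&-c\\-c&v\end{pmatrix}$. Then $\Gamma^{\mathcal F}_{st}/\Gamma^{\mathcal F}_{ss}=c/v$ and $\Gamma^{\mathcal F\setminus\{s\}}_{tt}=1/v$. Therefore
$$c^{\mathcal F}_{st}=\frac{\Gamma^{\mathcal F}_{st}}{\Gamma^{\mathcal F}_{ss}\,\Gamma^{\mathcal F\setminus\{s\}}_{tt}}.$$
A quotient of couplings is thus a product of three fractions, two of which have defect zero. Apply (a) twice.

(c) Multiply $\rho$ by $1$ using (a). This gives $\rho=\Gamma^1_{s_1t_1}/\Gamma^2_{s_2t_2}$ at level $j+2$, with common displacement $\delta\in(10k_j,12k_j)$. In particular, $K_{0\delta}=0$.

Put $k=k_{j+2}$, and translate the two networks so that $s_1=k$ and $s_2=-k$. Let $\mathcal F$ be their union with $x=U_0$ and $y=U_\delta$. As in (a), there are no nonzero entries between the two networks. The only neighbors of $x$ are $s_1,s_2$, and those of $y$ are $t_1,t_2$. Hence
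$$c^{\mathcal F}_{xy}=\varepsilon_{j+2}^2\big(\Gamma^1_{s_1t_1}+\Gamma^2_{s_2t_2}\big).$$
Let $\mathcal F'$ omit the first network, which removes the first summand. Disabling the wire vertex between $x$ and $s_1$ has the same effect on the coupling. Both $\mathcal F$ and $\mathcal F'$ span less than $3k<k_{j+3}/2$. ∎

### Proof of Lemma 4

*Adding the effect.* Translate so that $x=-\delta$ and $y=0$. Let $\mathcal R$ be the set of ancestors of $\mathcal F$ and of its children, including these vertices themselves. Extend the circuit by series $X,Y$, where $X_t$ has the parent $U_{t-\delta}$ and $Y_t$ has the parents $X_t,U_t$. By Lemma 1, the numerator of (1) for the set $\mathcal R\setminus\mathcal F$ is
$$\alpha_{U_{-\delta},X_0}\,\alpha_{U_0,Y_0}\,\Gamma^{\mathcal F}_{xy}.\tag{2}$$
Put $\mathcal R^+=\mathcal R\cup\{X_0,Y_0\}$.

*The SCG.* Let $P=2\gamma_{max}+1$. Keep each lag-zero edge of the extended circuit as an SCG edge. Every other edge type $e$ has the form $U_{t-\ell}\to W_t$. With $h=P\ell$, replace it by a chain of new series
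$$U\to D^{e,1}\leftarrow S^{e,1}\to D^{e,2}\leftarrow\cdots\to D^{e,h}\leftarrow S^{e,h}\to W .$$
The resulting SCG is acyclic, and each of its edges may act at all lags $0,\dots,\gamma_{max}$.

*The set.* Mark the *image* $W_{P\tau}$ of each vertex $W_\tau$ of the extended circuit. Also mark $S^{e,r}_{P\tau+r}$ and $D^{e,r}_{P\tau+r}$, and call these the chains of $U_{P\tau}$. Every series has one marked residue modulo $P$. Between marked vertices, each SCG edge can therefore act at only one lag. This lag is $1$ for the edges entering a $D$ from the left in the display, and $0$ otherwise. So chain $e$ joins the image of $U_\tau$ to the image of $W_{\tau+\ell}$.

Let $\tilde{\mathcal R}$ consist of the images of $\mathcal R^+$ and all chains of their source vertices. It contains all of its marked parents. Let $\mathcal Z$ consist of the unmarked parents of $\tilde{\mathcal R}$, the $D$-vertices of $\tilde{\mathcal R}$, and the images of $\mathcal R\setminus\mathcal F$.

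*Removing the other lags.* An unmarked parent of $\tilde{\mathcal R}$ either has no parents, or equals $V^i_{P\tau-r}$ or $X_{P\tau-r}$ with $1\le r\le\gamma_{max}$. In the second case, its parents belong to the parentless series $U$ or $S^{e,h}$, at times $P\tau-r'$ with $1\le r'<P$. They are unmarked. Thus no unmarked parent descends from $\tilde{\mathcal R}$. By Lemma 1, conditioning on these parents leaves the structural equations of $\tilde{\mathcal R}$ with only the marked edges, up to constants.

*Removing the chains.* Each $U_{P\tau}$ and its chains form a block. The blocks are independent and have identical covariances, and this remains true given the $D$-vertices. Within a block, the chains are conditionally independent given $U_{P\tau}$. Up to constants,
$$S^{e,h}_{P\tau+h}=\lambda_eU_{P\tau}+\eta_{e,\tau},$$
where all the $U_{P\tau}$ and $\eta_{e,\tau}$ are conditionally independent. Neither $\lambda_e$ nor the variances depend on $\tau$.

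Each $\eta_{e,\tau}$ enters the equation of at most one image. The images of $\mathcal R^+$ therefore follow a stationary model on the extended circuit. If $\alpha_e$ is the lag-zero coefficient of $S^{e,h}\to W$, then edge $e$ has coefficient $\alpha_e\lambda_e$, and $W$ has noise variance
$$\omega_W+\sum_{e\text{ into }W}\alpha_e^2\operatorname{Var}(\eta_{e,0}).$$
The target coefficient is unchanged. By (2), $\mathcal Z$ is valid if $c^{\mathcal F}_{xy}=0$.

*The converse.* Fix the internal parameters of the chains, with nonzero coefficients. Then $\lambda_e\neq0$, because it is a nonzero multiple of a corner entry of the inverse of an irreducible tridiagonal matrix. The conditional precision of $U_{P\tau}$ is $1/\omega_U$ plus a constant. By the formulas above, varying the remaining parameters covers an open set of parameters of the extended circuit. If $c^{\mathcal F}_{xy}\ne0$, then (2) is nonzero somewhere in that set, and $\mathcal Z$ is invalid.

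Finally, the same computation applies when the coefficients into the image of one wire vertex are set to zero. If the coupling is then nonzero, $\mathcal Z$ is biased in a nonstationary linear model on the FTCG having all lags. The relevant vertices have finitely many ancestors, and the single-door criterion is sound for every linear model on a finite acyclic graph. Since $Y$ has no children, some non-direct path must be active. ∎

### Proof of Lemma 5

*Two positive programs.* Take an ABP for the determinant, and expand its integer labels in binary so that all constants are $\pm1$. Duplicate each vertex to record the sign of a path. Join both copies of the sink to a new sink, and keep one or the other of these two edges. Add a common source-to-sink path with labels $1$. Subdivide to make the graph layered, and rename the label $1$ as $x_0$.

We obtain a layered graph with $n$ vertices and two labelings by $0,x_0,x_1,\dots$. They compute nonzero homogeneous polynomials $f_+,f_-$ of the same degree, and the determinant is zero exactly when $f_+=f_-$.

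*Layout.* Give the vertices distinct positions $\pi(v)\in[0,4n]$, congruent to $0$ modulo $4$ on even layers and to $2$ on odd layers. List the edges as $e_1,\dots,e_E$ in order of layers.

For $e_r=(a\to b)$, put $\mu=(\pi(a)+\pi(b))/2$ and $\ell_r=|\pi(a)-\pi(b)|/2$. Both are odd. For each vertex $v$, obtain $\pi'(v)$ by moving $\pi(v)$ a distance $\ell_r$ away from $\mu$. The numbers $\pi(v)$, $\pi'(v)$ and $\mu$ are all distinct. In $\mathbb Z^2$, draw for every $v$ the path
$$(2r{-}2,\pi(v)),\ (2r{-}2,\pi'(v)),\ (2r{-}1,\pi'(v)),\ (2r{-}1,\pi(v)),\ (2r,\pi(v)),$$
and also draw the *transfer* path
$$(2r{-}2,\pi(a)),\ (2r{-}2,\mu),\ (2r{-}1,\mu),\ (2r{-}1,\pi(b)).$$
Edges that change the second coordinate have a new variable $y_{\ell_r}$ as their weight. The others have weight $x_0$, except that the middle transfer edge carries the label of $e_r$.

Assign the successive points of these paths the ranks $4r-4,4r-3,\dots$. Every edge joins consecutive ranks. Let $s=(0,\pi(\text{source}))$ and $t=(2E,\pi(\text{sink}))$. A walk from $s$ to $t$ has at least $L=4E$ edges. Walks with exactly $L$ edges correspond to paths of the ABP, through the transfers they use. Their total weight is $\chi f_\pm$, where $\chi$ is a monomial in $x_0$ and the $y_\ell$ that is the same for both labelings.

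*Networks.* Place the point $(i,z)$ at the source vertex of time $100ni+10z$. Since $-2n\le z\le6n$, distinct points have distinct times. Let $m$ be the number of points, and put $q=m-1-L$.

Use a switch of lag $10\ell$ for each $y_\ell$, and a switch of lag $100n$ for each $x_i$. Identify each variable with $-\alpha\alpha'/\omega$, where $\alpha,\alpha',\omega$ are the parameters of its switch. These quantities are algebraically independent. Add one-parent switches $W^0,\dots,W^q$, and let $w_j=\alpha^2/\omega$ for $W^j$. Choose a polynomially bounded $k_0$ so that the layout has level $0$.

Including a switch vertex in a network deletes its term from the Schur complement on the source vertices. Take the $m$ source vertices, together with every two-parent switch vertex joining two of them except those that realize the drawn edges. For the two labelings, this gives Schur complements $M_\pm$ whose off-diagonal entries are minus the drawn weights. The hub contributes only to the diagonal, since all distances are multiples of $10$. Including $W^j$ at all $m$ times changes $M_\pm$ into $M_\pm-w_jI$.

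*Interpolation.* For an indeterminate $w$, the cofactor
$$N_\pm(w)=\det(M_\pm-wI)\,\big((M_\pm-wI)^{-1}\big)_{st}$$
is a polynomial in $w$. In the expansion $(M_\pm-wI)^{-1}=-\sum_{r\ge0}M_\pm^rw^{-r-1}$, we have $(M^r_\pm)_{st}=0$ for $r<L$, and $(M^L_\pm)_{st}=\chi f_\pm$ because $L$ is even. So $N_\pm$ has degree $q$ and leading coefficient $(-1)^{m+1}\chi f_\pm$.

Put $g=\Gamma^{\{U_0\}}_{00}=1/K_{00}$, and define
$$z_j=gw_j=1-\frac{g}{\Gamma^{\{U_0,W^j_0\}}_{00}},\qquad \hat N_{\pm,j}=\frac{g^m\,N_\pm(w_j)}{\big((M_+-w_0I)^{-1}\big)_{st}}.$$
Let $\mathcal F_r$ retain the first $r$ source vertices $u_1,\dots,u_r$ and all switch vertices of the network for $M_\pm-w_jI$. Telescoping the leading principal minors gives
$$g^m\det(M_\pm-w_jI)=\prod_{r=1}^m g\big/\Gamma^{\mathcal F_r}_{u_ru_r}.$$
Thus $\hat N_{\pm,j}$ is a product of $m+1$ fractions, and $z_j$ is one minus a fraction. All these fractions have level $0$ and defect zero. By Lemma 1(b), they are positive whenever the $x_i$ and $y_\ell$ are positive.

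By Lagrange's formula for the leading coefficient of a polynomial,
$$\Phi=\sum_{j=0}^{q}(-1)^j\big(\hat N_{+,j}-\hat N_{-,j}\big)\prod_{\substack{l<l'\\ l,l'\ne j}}(z_{l'}-z_l)$$
equals $f_+-f_-$ times a nonzero factor. Balanced trees for its sums and products give a formula of logarithmic depth. ∎
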